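# Stein Discrepancy Tests for Restricted Boltzmann Machines at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to test the fit of a Gaussian–Bernoulli restricted Boltzmann machine (RBM) that can be neither normalized nor sampled efficiently. The machine has $d$ visible units, any number of hidden units, and weights of $\ell_1$ norm at most a constant $\lambda$ at each unit. We prove that its score determines it however well separated its modes are: the Kullback–Leibler divergence per dimension is at most a constant times the Fisher divergence raised to the power $c/\log d$. As a result, a Stein discrepancy test detects every such RBM at total variation distance $1/2$ from $d^{O(\log d)}$ observations in quasi-polynomial time, and a linear program learns the distribution with the same resources. For every $\lambda>1$ this sample size is optimal, up to the constant in the exponent, among all quasi-polynomial time tests, unless NP has randomized quasi-polynomial time algorithms. Polynomially many observations suffice if $\lambda<1$ or if exact draws from the model are supplied.

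## 1 Introduction

Score-based goodness-of-fit tests are meant for models whose likelihood is intractable and whose Markov chains do not mix. Liu, Lee and Jordan (2016) introduced the kernelized Stein discrepancy (KSD) for this purpose. Their main example was a Gaussian–Bernoulli RBM on which a two-sample test fed by Gibbs sampling failed. They left open how the power of a Stein test compares with that of a two-sample test given exact model draws.

There is reason to expect an exponential loss. Hard models are typically multimodal, and the score can be almost blind to the weights of separated modes (Gorham et al., 2019; Wenliang and Kanagawa, 2020). The usual remedy in theory is an isoperimetric assumption, but that assumption also makes sampling easy.

We show that for RBMs the loss is quasi-polynomial, and that no efficient test avoids it. Let the data distribution $p$ and the model $q$ be RBMs with weights of $\ell_1$ norm at most $\lambda$ at each unit. The constant $\lambda$ acts as an inverse temperature. We assume no mixing, sparsity or identifiability. To distinguish $p=q$ from $\mathrm{TV}(p,q)\ge 1/2$ in quasi-polynomial time, the sample sizes are as follows.

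| Setting | Observations | Result |
|---|---|---|
| $\lambda<1$ | at most $d^2\,\mathrm{polylog}\,d$ | Theorem 4.4 |
| any $\lambda$, exact draws from $q$ supplied | at most $d^2\,\mathrm{polylog}\,d$ | Proposition 5.2 |
| $\lambda>1$, only the parameters of $q$ supplied | $d^{\Theta(\log d)}$ | Theorems 4.4, 6.1 |

In the last row, sampling and normalizing $q$ are NP-hard. The upper bound there is unconditional and uses only the score of $q$ at the observations. The lower bound assumes that NP has no randomized quasi-polynomial time algorithms. We also show that the original KSD statistic, with the RBF kernel, succeeds with quasi-polynomially many observations.

**Main Idea.** Write $\mathbb F$ for the Fisher divergence. Our central result is the inequality
$$
\frac1d\big[\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\big]\le C\,\mathbb F(p,q)^{c/\log d}. \tag{1}
$$
Modes of an RBM can be at Euclidean distance of order $\sqrt d$, but they are at bounded distance in $\ell_\infty$. The energy is holomorphic in an $\ell_\infty$ tube of constant width. A small Fisher divergence makes the low-order derivatives of $\log(q/p)$ small at a typical observation, and analytic continuation carries this to all modes, including those that contain no data.

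To obtain an algorithm, we show that each hidden unit is very nearly a signed average of units with polylogarithmically many inputs. For the lower bound, we hide an NP-hard problem in a remote mode. We then remove that mode with a penalty that vanishes to order $\log d$ where the data lie.

**Related Work.** KSD tests were also introduced by Chwialkowski et al. (2016), following the computable Stein discrepancy of Gorham and Mackey (2015). Huang et al. (2023) study their power in high dimensions, with Gaussian mean shifts as the main example. Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. The closest precedent for (1) is Pabbaraju et al. (2023), who dispense with isoperimetry for polynomial energies of constant degree. Summing out hidden units leaves that class.

For binary RBMs, Bresler et al. (2019) give learning algorithms in the ferromagnetic case and hardness results from sparse parity with noise. Goel et al. (2020) learn the conditional laws under $\ell_1$ bounds like ours, and recover the joint law under further structural assumptions. Hiding a hard problem in an unseen phase is an idea of Bezáková et al. (2020) and Blanca et al. (2021). They observe all spins, and their Ising and RBM hardness results need $\ell_1$ norms that grow faster than $\log d$. Ours holds at every constant $\lambda>1$.

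Our continuation step is in the spirit of Barvinok's (2016) interpolation method. Our sparsification combines Maurey's sampling argument (Pisier, 1981) with stable extrapolation in $1/N$, as used by Low et al. (2019) and Chen et al. (2024).

**Outline.** Section 2 defines the models and discrepancies. Section 3 presents (1), and Section 4 derives the test and the learner. Section 5 treats KSD and two-sample tests, Section 6 gives the lower bound, and Section 7 concludes. Longer proofs are in the Appendix.

**Notations.** Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. Positive constants $C,c$ depend only on $\lambda$ (or $\Lambda$) and may change between lines. We write $\sigma=\log\cosh$ and $\mathbb J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. Pinsker's inequality gives $\mathbb J\ge4\,\mathrm{TV}^2$. Quasi-polynomial means $\exp(\mathrm{polylog})$.

## 2 Backgrounds

### 2.1 RBMs and Analytic Energies

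All our densities have the form $p(x)\propto\exp(-|x|^2/2+U_p(x))$ on $\mathbb R^d$. A Gaussian–Bernoulli RBM has hidden units $h\in\{\pm1\}^m$ and joint density proportional to $\exp\big(-|x|^2/2+b^\top x+\sum_jh_j(w_j^\top x+\gamma_j)\big)$. Summing out $h$ gives the case $a_j\equiv1$ of
$$
U(x)=b^\top x+\sum_{j=1}^m a_j\,\sigma(w_j^\top x+\gamma_j). \tag{2}
$$

**Definition 2.1.** The class $\mathcal R_d(\lambda)$ consists of the RBMs, with any $m$, such that
$$
\|w_j\|_1\le\lambda,\qquad |\gamma_j|\le\lambda,\qquad |b_i|+\sum_j|w_{ji}|\le\lambda\qquad\text{for all } i,j .
$$
The *signed* class $\mathcal S_d(\lambda)$ allows real $a_j$ in (2) and replaces the last condition by $|b_i|+\sum_j|a_j||w_{ji}|\le2\lambda$.

**Definition 2.2.** For $\Lambda\ge1$, we write $p\in\mathcal E_d(\Lambda)$ if $U_p$ extends holomorphically to $\{z\in\mathbb C^d:\|\mathrm{Im}\,z\|_\infty<1/\Lambda\}$ and $|\partial_iU_p|\le\Lambda$ there for all $i$.

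Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, we have $\mathcal R_d(\lambda)\subset\mathcal S_d(\lambda)\subset\mathcal E_d(\max\{1,2\lambda\})$.

*Remark.* By the chain rule, Definition 2.2 also covers deep $\tanh$ networks whose weight matrices have bounded row and column $\ell_1$ norms and whose output weights are bounded. The constant $\Lambda$ then depends on the depth but not on the widths.

**Lemma 2.3.** *For $p,q\in\mathcal E_d(\Lambda)$ there is a coupling of $X\sim p$, $Y\sim q$ and $Z\sim\mathcal N(0,I)$ with $\|X-Z\|_\infty\le\Lambda$ and $\|Y-Z\|_\infty\le\Lambda$. On $\mathcal R_d(\lambda)$ these bounds hold with $\lambda$.*

*Proof.* Run the three stationary Langevin diffusions with one Brownian motion. Their drifts are Lipschitz by Cauchy's estimates. Then $\frac{d}{dt}(X_t-Z_t)=-(X_t-Z_t)+\nabla U_p(X_t)$, so
$$
\|X_t-Z_t\|_\infty\le e^{-t}\|X_0-Z_0\|_\infty+\sup_x\|\nabla U_p(x)\|_\infty ,
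$$
and likewise for $Y_t$. The joint laws are tight, and any weak limit as $t\to\infty$ is the required coupling. ∎

### 2.2 Stein's Identity and Discrepancies

The score of $p$ is $s_p=\nabla\log p=-x+\nabla U_p$. Put $\delta=s_q-s_p$, so that $\mathbb F(p,q)=\mathbb E_p|\delta|^2$. If $\phi$ and its gradient are bounded, integration by parts gives
$$
\mathbb E_p[s_{q,i}\,\phi+\partial_i\phi]=\mathbb E_p[\delta_i\,\phi]. \tag{3}
$$
The left side can be estimated from a sample of $p$ and the score of $q$.

For the RBF kernel $k(x,x')=e^{-|x-x'|^2/2h^2}$ with reproducing kernel Hilbert space $\mathcal H$, Liu et al. (2016, Section 3) show that the KSD satisfies
$$
\mathbb S(p,q)=\max_{\|f\|_{\mathcal H^d}\le1}\big(\mathbb E_p[\delta^\top f]\big)^2=\mathbb E_{x,x'\sim p}\,u_q(x,x'), \tag{4}
$$
where
$$
u_q=k\,s_q(x)^\top s_q(x')+s_q(x)^\top\nabla_{x'}k+s_q(x')^\top\nabla_xk+\mathrm{tr}\,\nabla_x\nabla_{x'}k .
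$$
Their test statistic $\hat{\mathbb S}_u$ is the $U$-statistic with kernel $u_q$.

## 3 From Fisher Divergence to Likelihood

A log-Sobolev inequality for $q$ bounds $\mathrm{KL}(p\|q)$ by a multiple of $\mathbb F(p,q)$ for all $p$. For a multimodal RBM the multiple can be exponential in $d$. Much more is true when $p$ also has an analytic energy.

**Theorem 3.1.** *For every $\Lambda\ge1$ there are $C,c>0$ such that all $p,q\in\mathcal E_d(\Lambda)$ satisfy*
$$
\mathbb J(p,q)\le C\,d\;\mathbb F(p,q)^{c/\log d}.
$$
*In particular, for $0<\varepsilon\le1/2$, the condition $\mathbb J(p,q)\ge\varepsilon d$ implies $\mathbb F(p,q)\ge d^{-C\log(1/\varepsilon)}$.*

*Proof.* We bound the first $k$ derivatives of $\delta$ at $X\sim p$, continue them to the point $Y$ of Lemma 2.3, and optimize over $k$. See the Appendix. ∎

A fixed gap in log-likelihood per dimension therefore forces an inverse-polynomial Fisher divergence. The condition $\mathrm{TV}\ge1/2$ gives $\mathbb J\ge1$, which is the case $\varepsilon=1/d$. Section 6 shows that the order $1/\log d$ of the exponent is optimal.

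## 4 Goodness-of-fit Testing Based on Sparse Units

Each $\delta_i$ is a combination of a constant and functions $\tanh(w^\top x+\gamma)$, so these are the natural test functions in (3). Maximizing over $w$ is a non-convex problem. We reduce it to a search through a list of quasi-polynomial length.

**Definition 4.1.** For $0<\eta\le1/2$ put
$$
R=\lambda+\sqrt{2\log(2d/\eta)},\qquad D=\lceil CR\log(R/\eta)\rceil ,
$$
with $C$ large. A *sparse unit* is a pair $(u,\gamma)$ with $\gamma\in\eta\mathbb Z\cap[-\lambda,\lambda]$ and
$$
u=\frac\lambda N\sum_{l=1}^Nv_l,\qquad N\le16D^4,\qquad v_l\in\{0,\pm e_1,\dots,\pm e_d\}.
$$
Let $\Phi$ consist of the constant $1$ and the functions $\tanh(u^\top x+\gamma)$ of all sparse units. Let $\mathcal S^*$ be the set of models in $\mathcal S_d(\lambda)$ that use only sparse units.

Counting gives $\log|\Phi|=O(\log^7(d/\eta))$. By Lemma 2.3, every $p\in\mathcal R_d(\lambda)$ puts mass at most $\eta$ outside the cube $[-R,R]^d$.

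**Lemma 4.2.** *For each $q\in\mathcal R_d(\lambda)$ there is $\tilde q\in\mathcal S^*$ with $\|s_q-s_{\tilde q}\|_\infty\le4\lambda\eta$ on $[-R,R]^d$. Consequently $\mathbb E_p|s_{q,i}-s_{\tilde q,i}|\le7\lambda\eta$ for all $i$ and all $p\in\mathcal R_d(\lambda)$.*

*Proof.* We sample $N$ inputs of each unit and extrapolate to $N=\infty$. See the Appendix. ∎

Liu et al. (2016) asked what norms other than the trace might offer for the matrix of Stein expectations. We use its largest entry:
$$
\mathbb D(p,q)=\max_{i\le d,\ \phi\in\Phi}\big|\mathbb E_p[s_{q,i}\,\phi+\partial_i\phi]\big| .
$$
Let $\hat{\mathbb D}(q)$ be the same expression with the sample average in place of $\mathbb E_p$.

**Proposition 4.3.** *If $p\in\mathcal R_d(\lambda)$ and $q\in\mathcal R_d(\lambda)\cup\mathcal S^*$, then $\mathbb F(p,q)\le Cd\,(\mathbb D(p,q)+\eta)$.*

*Proof.* Take $\tilde p,\tilde q$ from Lemma 4.2, with $\tilde q=q$ if $q\in\mathcal S^*$, and put $\tilde\delta=s_{\tilde q}-s_{\tilde p}$. Each $\tilde\delta_i$ is a combination of elements of $\Phi$ with total absolute weight at most $4\lambda$. Also $|\delta_i|\le3\lambda$ and $\mathbb E_p|\delta_i-\tilde\delta_i|\le14\lambda\eta$. By (3),
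$$
\mathbb E_p\delta_i^2\le\mathbb E_p[\delta_i\tilde\delta_i]+42\lambda^2\eta\le4\lambda\,\mathbb D(p,q)+42\lambda^2\eta .
$$
Now sum over $i$. ∎

> **Algorithm 1: Testing and Learning with Sparse Units**
>
> *Input:* a sample $x_1,\dots,x_n$ from $p$, the values $s_q(x_l)$, and a precision $\eta$.
>
> 1. *Test.* Reject $H_0:p=q$ if $\hat{\mathbb D}(q)>\eta$.
> 2. *Learn.* Return a minimizer $\hat p$ of $\hat{\mathbb D}$ over $\mathcal S^*$.

Step 2 is a minimum Stein discrepancy estimator in the sense of Barp et al. (2019). It is a linear program, because the score is affine in $b$ and in the coefficients of the sparse units. Given the score values, both steps take time polynomial in $n$, $d$ and $|\Phi|$.

**Theorem 4.4.** *Let $p,q\in\mathcal R_d(\lambda)$ and $n\ge C\eta^{-2}\log(d|\Phi|/\alpha)$. The following hold with probability at least $1-\alpha$.*

1) *If $p=q$, the test accepts.*

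2) *Let $0<\varepsilon\le1/2$ and $\eta=d^{-C_*\log(1/\varepsilon)}$, with $C_*=C_*(\lambda)$ large. The test rejects if $\mathbb J(p,q)\ge\varepsilon d$, and the learner satisfies $\mathbb J(p,\hat p)<\varepsilon d$.*

3) *Let $\lambda<1$ and $\eta=c/d$, with $c$ small. The test rejects if $\mathrm{TV}(p,q)\ge1/2$.*

*Proof.* For $\phi,\phi'\in\Phi$, the functions $\partial_i\phi$, $\phi\phi'$ and $\phi\,\partial_iU_q$ are bounded by a constant. By Lemma 2.3, $x_i\phi$ is sub-Gaussian with a constant parameter. A union bound shows that, with probability at least $1-\alpha$, all their sample means are within $C\sqrt{\log(d|\Phi|/\alpha)/n}$ of their expectations.

For $q'\in\mathcal S^*$, the function $\partial_iU_{q'}$ is a combination of elements of $\Phi$ of weight at most $2\lambda$. On this event, therefore,
$$
|\hat{\mathbb D}(q')-\mathbb D(p,q')|\le\eta/2\qquad\text{for all }q'\in\{q\}\cup\mathcal S^* .
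$$
This proves 1), with room for rounding errors.

If the test accepts, then $\mathbb D(p,q)\le2\eta$. For the learner, $\mathbb D(p,\hat p)\le\mathbb D(p,\tilde p)+\eta\le(7\lambda+1)\eta$. In either case Proposition 4.3 bounds the Fisher divergence by $Cd\eta$. Theorem 3.1 then gives
$$
\mathbb J\le Cd\,(Cd\eta)^{c/\log d}\le C'd\,\varepsilon^{cC_*}<\varepsilon d ,
$$
which proves 2).

For 3), the row and column bounds imply that the weight matrix has operator norm at most $\lambda$. Hence $-\nabla^2\log q\succeq(1-\lambda^2)I$. The Bakry–Émery (1985) criterion gives $\mathrm{KL}(p\|q)\le\mathbb F(p,q)/(2-2\lambda^2)$. Acceptance thus implies $\mathrm{KL}(p\|q)<1/2$, and so $\mathrm{TV}(p,q)<1/2$. ∎

At a fixed level $\alpha$, part 2) uses $d^{O(\log(1/\varepsilon))}$ observations and time $\exp(\mathrm{polylog}(d/\varepsilon))$. The sample size is polynomial for a fixed accuracy per dimension, and $d^{O(\log d)}$ for any inverse-polynomial accuracy in total variation. It does not depend on the number of hidden units.

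## 5 Related Methods

### 5.1 Connection with KSD

Theorem 3.1 also yields a guarantee for the original statistic. Fix a bandwidth with $d/C_0\le h^2\le C_0d$, which is the order given by the median heuristic. In this subsection constants may also depend on $C_0$.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$ and $s_0=\exp(-C\log^5(d/\varepsilon))$. If $p,q\in\mathcal R_d(\lambda)$ and $\mathbb J(p,q)\ge\varepsilon d$, then $\mathbb S(p,q)\ge s_0$. The test that rejects when $\hat{\mathbb S}_u>s_0/2$ distinguishes these alternatives from $p=q$, with both error probabilities at most $Cd^2/(ns_0^2)$.*

*Proof.* We approximate a hidden unit by a polynomial and use it as a witness in (4). See the Appendix. ∎

### 5.2 Two-sample Tests

Exact draws from $q$ allow a direct comparison of expectations, as in the maximum mean discrepancy (Gretton et al., 2012). No continuation is needed.

**Proposition 5.2.** *For $p,q\in\mathcal R_d(\lambda)$ and $0<\varepsilon\le1/2$, a test with $\varepsilon^{-2}\,\mathrm{polylog}(d/\varepsilon)$ draws from each distribution distinguishes $p=q$ from $\mathbb J(p,q)\ge\varepsilon d$. It errs with probability at most $0.05$ and runs in time $\exp(\mathrm{polylog}(d/\varepsilon))$.*

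*Proof.* Normalization constants cancel in $\mathbb J=(\mathbb E_q-\mathbb E_p)(U_q-U_p)$. Take the models $\tilde p,\tilde q$ of Lemma 4.2 and integrate the score error along the segment $[0,x]$. Up to an additive constant, each energy changes by at most $\|x\|_1(4\lambda\eta+3\lambda\mathbf 1\{\|x\|_\infty>R\})$. This has mean at most $Cd\sqrt\eta$ under both $p$ and $q$.

Up to a constant, $U_{\tilde q}-U_{\tilde p}$ is a combination, of weight at most $4\lambda d$, of the features
$$
x_i\qquad\text{and}\qquad \frac{\sigma(u^\top x+\gamma)-\sigma(\gamma)}{\|u\|_1},
$$
where $(u,\gamma)$ is a sparse unit with $u\ne0$. With $\eta=c\varepsilon^2$, the condition $\mathbb J\ge\varepsilon d$ forces the two means of some feature to differ by at least $\varepsilon/(8\lambda)$. All features are uniformly sub-Gaussian by Lemma 2.3. Comparing their sample means, with a union bound, gives the test. ∎

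With unlimited computation a tester can generate the draws itself. The obstruction in the next section is therefore computational.

## 6 Hard Instances

A *test* is now any randomized algorithm that receives the rational parameters of $q\in\mathcal R_d(\lambda)$ and reads the leading binary digits of observations from $p\in\mathcal R_d(\lambda)$. With probability at least $2/3$, it must accept if $p=q$ and reject if $\mathrm{TV}(p,q)\ge1/2$. It need not use Stein's identity.

**Theorem 6.1.** *For every $\lambda>1$ there is $c>0$ with the following property. If a test runs in quasi-polynomial time and uses at most $d^{c\log d}$ observations for all large $d$, then every problem in NP has a randomized quasi-polynomial time algorithm. No test runs in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The theorem rests on the following construction, which is proved in the Appendix.

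**Proposition 6.2.** *Fix $\lambda>1$. Let $G$ be a graph on $N$ vertices, with $N$ large, and let $1\le r\le N$. In polynomial time one can construct $p,q\in\mathcal R_d(\lambda)$, with $d=(N+1)N^{24}$ and at most $2d$ hidden units, such that:*

1) *$p$ can be sampled to total variation error $2e^{-N}$, in time polynomial in $d$ and the number of digits;*

2) *if $G$ has no independent set of size $r$, then $\mathrm{TV}(p,q)\le d^{-2c\log d}$;*

3) *if $G$ has one, then $\mathrm{TV}(p,q)\ge1-2e^{-N}$;*

4) *in both cases, $\mathbb F(p,q)\le d^{-c\log d}$.*

*Proof of Theorem 6.1.* Run the test on $q$ with simulated draws from $p$, generating only those that it reads. Since $n\le d^{c\log d}$, the simulated sample is within total variation $o(1)$ of $q^{\otimes n}$ in case 2), and of $p^{\otimes n}$ in case 3). The answer therefore decides the NP-complete problem Independent Set with probability $2/3-o(1)$, at polynomial overhead. A polynomial time test meets the bound on $n$ automatically. ∎

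Parts 3) and 4) have an unconditional consequence. They give pairs with $\mathbb J\ge1$ and $\mathbb F\le d^{-c\log d}$. An inequality $\mathbb J\le Cd\,\mathbb F^{a}$ on $\mathcal R_d(\lambda)$ therefore requires $a=O(1/\log d)$.

## 7 Conclusion and Future Directions

Stein tests have uniform power over a class of hidden-variable models for which sampling and normalization are NP-hard. Above $\lambda=1$, working without model draws raises the sample size of quasi-polynomial time tests from polynomial to $d^{\Theta(\log d)}$.

These are statements about scaling. The constant $c$ in (1) is exponentially small in $\lambda^2$, so they do not explain the small samples that sufficed in the experiments of Liu et al. (2016). We do not know whether a fixed kernel attains $d^{O(\log d)}$, or what the optimal sample size is at $\lambda=1$. Our learner returns an unnormalized signed model. Returning an RBM, and testing the composite hypothesis that the data come from some RBM, are natural next problems.

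## Appendix A: Proofs

### Proof of Theorem 3.1

Let $g=U_q-U_p$ and $\zeta=\mathbb F(p,q)^{1/2}$. With the coupling of Lemma 2.3,
$$
\mathbb J(p,q)=\mathbb E[g(Y)-g(X)]\le2\Lambda\sum_{i=1}^d\mathbb E\sup_{\|v\|_\infty\le2\Lambda}|\partial_ig(X+v)| . \tag{A.1}
$$
This is at most $4\Lambda^2d$, and $\zeta=0$ implies $p=q$, so we may assume $0<\zeta<1$. Fix $i$ and put $G=\partial_ig$. Then $|G|\le2\Lambda$ on the tube, and $\mathbb E\,G(X)^2\le\zeta^2$.

*Step 1: short real shifts.* If $\|v\|_1\le1$, then $p(x-v)/p(x)\le e^{v^\top x+\Lambda}$. Lemma 2.3 gives $\mathbb Ee^{2v^\top X}\le e^{2\Lambda+2}$. By Cauchy–Schwarz,
$$
\mathbb E|G(X+v)|=\mathbb E\Big[|G(X)|\,\frac{p(X-v)}{p(X)}\Big]\le e^{2\Lambda+1}\zeta .
$$

*Step 2: derivatives at $X$.* For the same $v$, the map $t\mapsto G(X+tv)$ is holomorphic on $|t|<1/\Lambda$ with values in $L^1$. Hence $\log\mathbb E|G(X+tv)|$ is subharmonic. It is at most $\log(2\Lambda)$ on the disc, and at most $\log(e^{2\Lambda+1}\zeta)$ on the real diameter.

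By the two-constants theorem (Ransford, 1995, Section 4.3), on each half-disc it is at most the average of these two bounds weighted by harmonic measure. Seen from $|t|\le1/(2\Lambda)$, the diameter has harmonic measure at least an absolute constant $\kappa>0$. Thus $\mathbb E|G(X+tv)|\le C\zeta^\kappa$ there, and Cauchy's formula gives
$$
\mathbb E|\partial_v^jG(X)|\le Cj!\,(2\Lambda)^j\zeta^\kappa\qquad(j\ge0).
$$
For $j\ge1$, take independent random signs $\epsilon_l$ and put $v_\epsilon=\frac1j\sum_l\epsilon_le_{i_l}$, so that $\|v_\epsilon\|_1\le1$. The polarization identity reads
$$
\partial_{i_1}\cdots\partial_{i_j}G=\frac{j^j}{j!}\,\mathbb E_\epsilon\big[\epsilon_1\cdots\epsilon_j\,\partial_{v_\epsilon}^jG\big].
$$
Using $j^j/j!\le e^j$ and summing over the $d^j$ index sequences, we obtain
$$
\mathbb E\sup_{\|v\|_\infty\le2\Lambda}\frac{|\partial_v^jG(X)|}{j!}\le C(4e\Lambda^2d)^j\zeta^\kappa\qquad(j\ge0). \tag{A.2}
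$$

*Step 3: continuation.* Fix $X$ and any $v$ with $\|v\|_\infty\le2\Lambda$. The function $\psi(t)=G(X+tv)$ is holomorphic and bounded by $2\Lambda$ on the strip $|\mathrm{Im}\,t|<\rho$, where $\rho=1/(2\Lambda^2)$. The map $\chi(z)=\frac{4\rho}\pi\operatorname{artanh}z$ sends the unit disc onto this strip. It satisfies $\chi(0)=0$ and $\chi(r)=1$, where $r=\tanh(\pi/(4\rho))<1$. Write $\psi\circ\chi=\sum_j\beta_jz^j$, so that $|\beta_j|\le2\Lambda$.

For $j<k$, the coefficient $\beta_j$ is unchanged if $\psi$ is replaced by its Taylor polynomial of degree $k-1$. Since $|\chi|\le1$ on $|z|=1/2$, Cauchy's estimate gives $|\beta_j|\le2^j\sum_{l<k}|\psi^{(l)}(0)|/l!$. Evaluating at $z=r$,
$$
|G(X+v)|\le2^k\sum_{l<k}\frac{|\partial_v^lG(X)|}{l!}+\frac{2\Lambda r^k}{1-r}.
$$
By (A.2), each expectation in (A.1) is at most $(C_1d)^k\zeta^\kappa+Cr^k$, for every integer $k\ge0$. Choose
$$
k=\Big\lfloor\frac{\kappa\log(1/\zeta)}{2\log(C_1d)}\Big\rfloor .
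$$
The first term is then at most $\zeta^{\kappa/2}$, and the second is at most $C\zeta^{c/\log d}$. This proves the inequality. The last assertion follows by solving for $\mathbb F$. ∎

### Proof of Lemma 4.2

Fix a unit $(w,\gamma)$ of $q$ and a grid point $\gamma'$ within $\eta$ of $\gamma$.

*Polynomial approximation.* Bernstein's theorem states that a holomorphic function bounded by $1$ in the Bernstein ellipse of parameter $\varrho>1$ is within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). It applies to $t\mapsto\tanh(\lambda Rt+\gamma')$ with $\varrho=1+\pi/(4\lambda R)$. Hence there is a polynomial $P$ of degree at most $D$ with
$$
|P'(t)-\tanh(t+\gamma')|\le\eta\qquad\text{for }|t|\le\lambda R .
$$

*Sampling.* Let $V_1,V_2,\dots$ be independent, each equal to $\mathrm{sign}(w_i)e_i$ with probability $|w_i|/\lambda$ and to $0$ otherwise. Put $u_N=\frac\lambda N\sum_{l\le N}V_l$. Then $\|u_N\|_1\le\lambda$, $\mathbb Eu_N=w$ and $\mathbb E|u_{N,i}|=|w_i|$.

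For independent copies $\xi_l$ of a bounded variable $\xi$,
$$
\mathbb E\Big(\frac1N\sum_{l\le N}\xi_l\Big)^j=\sum_\pi\frac{N(N-1)\cdots(N-|\pi|+1)}{N^j}\prod_{B\in\pi}\mathbb E\xi^{|B|},
$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. This is a polynomial in $1/N$ of degree at most $j$, with constant term $(\mathbb E\xi)^j$. Therefore $\mathbb EP(u_N^\top x)=Q_x(1/N)$ for a polynomial $Q_x$ of degree at most $D$ with $Q_x(0)=P(w^\top x)$.

*Extrapolation.* Put $N_0=4D^2$. Every point of $[0,1/N_0]$ is within $N_0^{-2}$ of some $1/N$ with $N_0\le N\le N_0^2$. For a polynomial $Q$ of degree at most $D$, Markov's inequality on this interval gives $\|Q'\|_\infty\le2D^2N_0\|Q\|_\infty$. Hence
$$
\|Q\|_\infty\le\max_N|Q(1/N)|+\tfrac12\|Q\|_\infty ,
$$
and so $|Q(0)|\le2\max_N|Q(1/N)|$. By the Hahn–Banach theorem there are weights $\alpha_N$ with $\sum_N|\alpha_N|\le2$ and $Q(0)=\sum_N\alpha_NQ(1/N)$ for all such $Q$.

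The finitely supported signed measure $\nu=\sum_N\alpha_N\,\mathrm{Law}(u_N)$ therefore satisfies
$$
P(w^\top x)=\int P(u^\top x)\,\nu(du)\quad\text{for all }x,\qquad\int|u_i|\,|\nu|(du)\le2|w_i| .
$$
Differentiate in $x_i$, replace $P'$ by $\tanh(\cdot+\gamma')$ on both sides, and restore $\gamma$ on the left. For $\|x\|_\infty\le R$ this gives
$$
\Big|w_i\tanh(w^\top x+\gamma)-\int u_i\tanh(u^\top x+\gamma')\,\nu(du)\Big|\le4\eta|w_i| .
$$

Replace each term $\sigma(w^\top x+\gamma)$ of $U_q$ by $\int\sigma(u^\top x+\gamma')\,\nu(du)$. Summing the bounds over the units shows that the resulting model $\tilde q$ lies in $\mathcal S^*$ and has score error at most $4\lambda\eta$ on the cube. The complement has $p$-mass at most $\eta$, and the error there is at most $3\lambda$. ∎

### Proof of Theorem 5.1

Let $\mu(d\xi)=d\xi/\sinh(\pi\xi/2)$ on $(0,\infty)$. Here and in the next proof we use
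$$
\tanh t=\int\sin(\xi t)\,\mu(d\xi),\qquad\sigma(t)=\int\frac{1-\cos\xi t}{\xi}\,\mu(d\xi),\qquad\int\xi^j\mu(d\xi)\le j!\quad(j\ge1). \tag{A.3}
$$
The first is a classical sine transform and the second is its integral. The third follows by expanding $1/\sinh$ as a geometric series.

We may assume $\lambda\ge1$. By Theorem 3.1, $\mathbb F(p,q)\ge e^{-\ell}$ for some $\ell$ with $\log d\le\ell\le C\log^2(d/\varepsilon)$. Put $\omega(x)=e^{-|x|^2/2h^2}$.

We have $|\delta|^2\le4\lambda^2d$, $|X|^2\le2|Z|^2+2\lambda^2d$, and $\Pr(|Z|^2>2d+3t)\le e^{-t}$. With $t=\ell+\log(8\lambda^2d)$, the exceptional event contributes at most $e^{-\ell}/2$ to $\mathbb F$. Outside it, $\omega(X)\ge e^{-C\ell}$. Thus $\mathbb E_p[\omega|\delta|^2]\ge e^{-C\ell}$.

Each $\delta_i$ is a combination, of weight at most $2\lambda$, of the constant $1$ and units $\tanh(w^\top x+\gamma)$. So some index $i$ and some such function $\phi$ satisfy
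$$
|\mathbb E_p[\delta_i\,\omega\,\phi]|\ge e^{-C_2\ell}.
$$
If $\phi=1$, put $P=1$. Otherwise, truncate the first integral in (A.3) at $\Xi\ge1$ and replace the sine by its Taylor polynomial of degree less than $K$. This gives a polynomial $P$ with coefficients bounded by $1$ and
$$
|\tanh t-P(t)|\le Ce^{-\Xi}+(\Xi|t|)^K/K! .
$$
Lemma 2.3 gives $\mathbb E|w^\top X+\gamma|^K\le(C\sqrt K)^K$. Choose $\Xi=C_3\ell$ and then $K=\lceil C_4\Xi^2\rceil$, with large constants. The $L^1(p)$ error is then at most $e^{-C_2\ell}/(4\lambda)$. Hence $f(x)=\omega(x)P(w^\top x+\gamma)$ satisfies $|\mathbb E_p[\delta_if]|\ge e^{-C_2\ell}/2$.

The expansion
$$
k(x,x')=\sum_{\beta\in\mathbb N^d}\frac{\omega(x)x^\beta\,\omega(x')x'^\beta}{h^{2|\beta|}\beta!}
$$
gives $\|\omega x^\beta\|_{\mathcal H}\le h^{|\beta|}\sqrt{\beta!}$. The coefficients of $P(w^\top x+\gamma)$ have absolute sum at most $K(2\lambda)^K$, so $\|f\|_{\mathcal H}\le(CdK)^K$. Using $fe_i$ in (4) gives
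$$
\mathbb S(p,q)\ge\exp(-CK\log(dK))\ge s_0 .
$$

Finally, $|u_q(x,x')|\le C(1+|s_q(x)|)(1+|s_q(x')|)$, so $\mathbb Eu_q^2\le Cd^2$. A $U$-statistic of order two has variance at most $2\mathbb Eu_q^2/n$. Chebyshev's inequality bounds both error probabilities. ∎

### Proof of Proposition 6.2

*Step 1: blocks that act as spins.* Fix a rational $\beta\in(1,\lambda)$ and put $M=N^{24}$. Split the coordinates into blocks $v=0,1,\dots,N$ of size $M$, and let $t_v$ be the average of block $v$. Both energies will have the form
$$
U(x)=\sum_{v=0}^NM\,\sigma(\beta t_v)+\Psi(t).
$$
The first sum uses $M$ identical hidden units per block. It contributes $\beta$ to the $\ell_1$ norm at each of these units and at each visible unit.

Let $P_0$ be the law when $\Psi=0$. Under $P_0$ the $t_v$ are independent, with density proportional to $e^{-MV}$, where $V(t)=t^2/2-\sigma(\beta t)$. The function $V'$ is strictly convex on $(0,\infty)$, with $V'(0)=0$ and $V''(0)<0$, and $V$ grows quadratically. So $V$ has exactly two minima $\pm t_*$, both non-degenerate, with $0<t_*<\beta$. Moreover $V(t)-V(t_*)\ge c(|t|-t_*)^2$ and $V''\le1$.

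Take a rational $\bar t\in[t_*-1/M,\,t_*]$ and put $T=\max_v\big||t_v|-\bar t\big|$. Comparison with Gaussian integrals gives
$$
P_0(T>y)\le CNe^{-cMy^2}\qquad\text{for }y\ge N^{-8}. \tag{A.4}
$$
For $\tau\in\{\pm1\}^{N+1}$, let $B_\tau=\{\|t-\bar t\tau\|_\infty\le N^{-8}\}$. Write $B_-$ for the box with $\tau=-\mathbf 1$. By symmetry the boxes have equal $P_0$-probability, which is at least $2^{-N-2}$.

*Step 2: the graph.* With $z_v=(1+\tau_v)/2$, define
$$
H(\tau)=\tau_0\sum_{v=1}^Nz_v-2\sum_{vv'\in E(G)}z_vz_{v'}-\big(r-\tfrac12\big)z_0 .
$$
Then $H(-\mathbf 1)=0$, and $H\le-1$ at every other point with $\tau_0=-1$. A vertex set that spans $e$ edges becomes independent after at most $e$ deletions. The maximum over $\tau_0=1$ is therefore $\alpha(G)-r+\frac12\le N$, where $\alpha(G)$ is the independence number.

The quadratic part of $H$ is $\frac12\sum_v\tau_v\tau_0-\frac12\sum_{vv'\in E(G)}\tau_v\tau_{v'}$, and its linear coefficients are at most $N$ in absolute value. Put
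$$
A(t)=\sum_{v=1}^N\sigma\Big(\frac{t_v+t_0}2\Big)+\sum_{vv'\in E(G)}\sigma\Big(\frac{t_v-t_{v'}}2\Big).
$$
Since $\sigma(\bar t(\tau_v\pm\tau_{v'})/2)=\sigma(\bar t)(1\pm\tau_v\tau_{v'})/2$, the difference $A(\bar t\tau)-\sigma(\bar t)H(\tau)$ is affine in $\tau$.

*Step 3: a flat penalty.* For even $k\ge2$, define
$$
\Delta(s)=\sum_{|l|\le k/2}(-1)^{l+1}\binom{k}{k/2+l}\sigma\Big(\frac{ls}k\Big)=S_{\rm odd}(s)-S_{\rm even}(s),
$$
where the two sums collect the odd and the even $l$. Each is a sum of at most $2^k$ hidden units, counted with multiplicity. The identity
$$
\Big(2\sin\frac\theta2\Big)^k=\sum_{|l|\le k/2}(-1)^{l+1}\binom k{k/2+l}(1-\cos l\theta)
$$
and (A.3) give
$$
\Delta(s)=\int\Big(2\sin\frac{\xi s}{2k}\Big)^k\,\frac{\mu(d\xi)}\xi .
$$
The moment bound in (A.3) now yields
$$
0\le\Delta(s)\le|s|^k,\qquad|\Delta'(s)|\le|s|^{k-1}. \tag{A.5}
$$
At $s=2\bar t$, restrict the integral to $\xi\bar t/k\in[\pi/6,\pi/2]$. This gives $\Delta(2\bar t)\ge e^{-\pi^2k/(4\bar t)}\ge K_0^{-k}$, for an integer $K_0\ge2$ depending only on $\beta$. Let $k$ be the largest even integer with $K_0^k\le N$. Then
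$$
k\ge c\log d,\qquad 2^k\le N,\qquad\Delta(2\bar t)\ge1/N .
$$

*Step 4: the two machines.* Set
$$
\Psi_q(t)=N^2A(t)+N^5S_{\rm odd}(t_0+\bar t)+\theta^\top t,\qquad\Psi_p(t)=\Psi_q(t)-N^5\Delta(t_0+\bar t).
$$
Thus $\Psi_p$ has $S_{\rm even}$ in place of $S_{\rm odd}$, and both models are RBMs. The value $S_{\rm odd}(\bar t\tau_0+\bar t)$ is affine in $\tau_0\in\{\pm1\}$. We can therefore compute a rational $\theta$, with $\|\theta\|_1=O(N^6)$, such that
$$
\Psi_q(\bar t\tau)-\Psi_q(-\bar t\mathbf 1)=N^2\sigma(\bar t)H(\tau)+O(1)\qquad\text{for all }\tau . \tag{A.6}
$$
For $\Psi_p$ the same formula holds when $\tau_0=-1$, and the right side decreases by at least $N^4$ when $\tau_0=1$.

Each $\Psi$ adds $O(N^6)$ hidden units, with $\|w\|_1\le1$ and $|\gamma|\le\beta/2$. It adds $O(N^6/M)$ to the $\ell_1$ norm at a visible unit. Hence $p,q\in\mathcal R_d(\lambda)$ for large $N$, with at most $2d$ hidden units.

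*Step 5: where the mass lies.* Each $\Psi$ is $O(N^6)$-Lipschitz for $\|\cdot\|_\infty$. It therefore varies by $O(N^{-2})$ on each box, and $|\Psi(t)-\Psi(-\bar t\mathbf 1)|\le CN^6(1+T)$ everywhere. For $y\ge N^{-8}$ we have $My^2\ge N^8(1+y)/2$. Integrating (A.4) gives
$$
\mathbb E_{P_0}\big[e^{\Psi(t)-\Psi(-\bar t\mathbf 1)};\ T>N^{-8}\big]\le e^{-cN^8}.
$$
The corresponding integral over $B_-$ is at least $2^{-N-3}$. Under both models, therefore, the mass outside the boxes is at most $e^{-c'N^8}$. The masses of the boxes are proportional to $e^{\Psi(\bar t\tau)+O(1)}$.

Under $p$, every box other than $B_-$ has relative weight at most $e^{-cN^2}$. There are fewer than $2^{N+1}$ such boxes, so $p(B_-)\ge1-e^{-N}$.

If $\alpha(G)<r$, then (A.6) gives $q(B_-)\ge1-e^{-N}$ in the same way. On $B_-$, (A.5) gives $0\le\Psi_q-\Psi_p\le N^{5-8k}\le N^{-k}$. Hence $\mathrm{TV}(p,q)\le2e^{-N}+2N^{-k}$, which proves 2).

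If $\alpha(G)\ge r$, some $\tau$ has $H(\tau)\ge1/2$. Then $q(B_-)\le e^{-N}$, which proves 3).

For 4), note that $|\delta|^2=N^{10}\Delta'(t_0+\bar t)^2/M$ and that $|\Delta'|\le2^k\le N$ everywhere. By (A.5),
$$
\mathbb F(p,q)\le N^{-16(k-1)}+N^2e^{-N}\le d^{-c\log d}.
$$

*Step 6: sampling $p$.* Under $P_0$, each $t_v$ is a mixture of $M+1$ Gaussians with explicit weights. Draw these variables and replace each by $-|t_v|$. Discard the draw if $t\notin B_-$. Otherwise accept it with probability $\exp(\Psi_p(t)-\Psi_p(-\bar t\mathbf 1)-1)$.

The acceptance rate is bounded below, and an accepted $t$ has its law under $p(\cdot\mid B_-)$. Fill block $v$ with $t_v\mathbf 1$ plus a standard Gaussian vector projected orthogonally to $\mathbf 1$. The result is within $e^{-N}$ of $p$ in total variation. Stopping after $d$ attempts and computing with polynomially many extra digits adds error at most $e^{-N}$. This proves 1). ∎

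The same instances show that sampling and normalization are NP-hard for $\lambda>1$. An approximate draw from $q$ decides the graph problem according to whether it lies in $B_-$. The logarithms of the normalization constants of $q$ and $p$ differ by $o(1)$ in case 2), and by at least $N-1$ in case 3).
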